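\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\med}{med}

\title{\LARGE \bf Sharp Resilience Thresholds for Monotone Control of Robot Lattices\\ with Limited Field of View Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many false readings a large robot formation can survive, and how the answer depends on the field of view (FOV) and on the interaction gains. The robots occupy a planar lattice with leaders on its boundary, share a heading, and synchronously run one memoryless monotone controller in each coordinate. In every frame an attacker falsifies $f$ of the $N$ readings of each robot, and with small probability $q$ it hijacks the robot altogether. A controller is \emph{resilient} if the probability that a robot is out of place vanishes with $q$, uniformly in team size and time. First, we prove that resilience requires $N\ge 4f+2$. An adaptive gain law attains this bound for every FOV narrower than $180^\circ$ in which the neighbors have distinct bearings, whereas a centrally symmetric neighborhood needs $N\ge 6f+3$. Second, for even convex potentials and $f\ge1$, we show that fixed gains need $N\ge 6f$, that reciprocal fixed gains always fail, and that equal gains have a sharp threshold determined by the Tukey depth of the neighbors. In dense formations with a convex FOV, the best such threshold is $f=N/18$, and only triangles reach it. The analysis builds on Toom's theory of noisy cellular automata.
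\end{abstract}

\section{Introduction}

Robots that coordinate through cameras interact asymmetrically, since a robot is usually not seen by the robots that it sees. Potential-based control of such multi-robot systems was developed in \cite{santilli}. Mukherjee, Santilli, Gasparri and Williams \cite{mukherjee} identified two obstacles to deploying it, namely sensitivity to the interaction gains and exposure to sensor and actuator attacks. For robots with a triangular field of view (FOV), they proposed an adaptive gain law and an $H_\infty$ protocol, aiming at pairwise behavior that does not depend on the network size. Their work leaves three basic questions open. How strong an attack can be survived with guarantees independent of team size? Does adapting the gains raise that limit? And does a limited FOV really make a team more vulnerable?

Resilient consensus theory \cite{leblanc,usevitch,pirani}, including its versions for robot lattices \cite{guerrero}, gives conditions under which each robot can tolerate $f$ false inputs, provided that this bound is never exceeded. In a large team on a long mission, it will occasionally be exceeded throughout some patch of robots. The patch is then displaced as a whole, and its members truthfully confirm each other's wrong positions. What matters is whether the rest of the team can repair the patch while the ordinary attack continues. In clock distribution, \cite{trix} tolerates permanent random faults on a directed grid, at a rate that decreases with the network size. We consider transient faults at a rate that does not.

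The repair of such patches is well understood for cellular automata. Toom \cite{toom80} characterized the monotone binary rules that are stable under noise by a condition on convex hulls, and he obtained bounded growth with exponential tails for integer-valued rules \cite{toom94}. Simplified proofs of the binary case appear in \cite{gacs,sst}, and one-dimensional rules with finitely many levels are treated in \cite{gacstorma}. Our Theorem~\ref{th:crit} adapts this theory to real-valued positions, speed limits and falsified inputs. Its form and method are Toom's. We use it as a tool to answer the three questions above, which concern the best rule for a given $f$ and are not addressed in those works.

We study lattice formations with leaders on the boundary, in which all followers run the same memoryless monotone controller and see $N$ neighbors. In this setting we make three contributions. i) We characterize the neighborhoods that admit a resilient controller. The least possible size is $N=4f+2$. It is attained by forward-looking robots with adaptive gains, while omnidirectional robots need at least $6f+3$ neighbors. For a given number of neighbors, a limited FOV is therefore an advantage. ii) For even convex potentials and $f\ge1$, we show that fixed gains need $N\ge6f$, and that reciprocal fixed gains fail for every $N$. For equal gains we find the exact threshold. In dense formations it singles out the triangle of \cite{mukherjee} as the best convex FOV. iii) For resilient forward-looking teams and rare hijacks, we bound the errors when every robot also suffers small persistent faults. Without such faults, a FOV margin logarithmic in team size and mission length preserves all links with high probability.

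Section~\ref{sec:prelim} states the model, and Section~\ref{sec:frame} proves the resilience criterion. Section~\ref{sec:adapt} derives the thresholds for adaptive and fixed gains. Section~\ref{sec:res} treats small faults and link maintenance. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Consider robots with first-order dynamics and a common, uncorrupted heading. They are assigned to slots $i\in\mathbb{Z}^2$ of a lattice that moves with a known velocity. Robot $i$ sees the robots $i+n$, $n\in\mc N$, where $\mc N$ is a set of $N\ge1$ nonzero lattice vectors in its FOV $\mc T$. Write $\mc N_0=\mc N\cup\{0\}$. We call $\mc N$ \emph{forward} if it lies strictly on one side of a line through the origin, as it does when the aperture of $\mc T$ is below $180^\circ$. We call it \emph{omnidirectional} if $\mc N=-\mc N$.

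An arbitrary finite set $\mc V$ of slots holds the \emph{followers}. The other slots that they see hold \emph{leaders}, which are always in place. The two coordinates are controlled separately, so let $x_i(t)\in\mathbb{R}$ be one coordinate of the displacement of robot $i$ from its slot at camera frame $t$. We have $x_i(t)=0$ if $t=0$ or $i\notin\mc V$. For $i\in\mc V$ and $t\ge1$,
\begin{equation}\label{eq:dyn}
x_i(t)=F(\hat\xi)+d_i(t),
\end{equation}
where $d_i(t)$ is an actuator attack and $\hat\xi$ is a corrupted version of the vector $\xi=(x_{i+n}(t-1))_{n\in\mc N_0}$.

\begin{assumption}\label{as:F}
The controller $F:\mathbb{R}^{\mc N_0}\to\mathbb{R}$ is nondecreasing in every argument. Moreover $F(0)=0$, $F(\xi+c\one)=F(\xi)+c$ for all $c\in\mathbb{R}$, and $|F(\xi)-\xi_0|\le\mu$ for a constant $\mu>0$.
\end{assumption}

Thus a robot uses only the relative readings $\xi_n-\xi_0$ and commands a step of at most $\mu$. It needs neither communication nor an absolute position sensor. From now on, ``controller'' means a map satisfying Assumption~\ref{as:F}. Let $\clip$ denote projection onto $[\xi_0-\mu,\xi_0+\mu]$. A \emph{selection controller} is one for which $F(\xi)=\clip(\xi_n)$, with $n\in\mc N_0$ depending on $\xi$.

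A \emph{falsification} of $\xi$ is obtained by overwriting at most $f$ entries $\xi_n$, $n\neq0$, with arbitrary real numbers.

\begin{assumption}\label{as:att}
A random set of pairs $(i,t)$ is \emph{hijacked}. For every $m$, any $m$ given pairs are all hijacked with probability at most $q^m$. At a hijacked pair, all entries $\hat\xi_n$, $n\ne0$, are arbitrary and $|d_i(t)|\le\mu$. At any other pair, $\hat\xi$ is a falsification of $\xi$ and $d_i(t)=0$. The attacker knows the states and the hijacked set.
\end{assumption}

Permanently compromised neighbors are covered as long as they are counted among the $f$ false readings.

\begin{definition}
A controller is \emph{resilient} if $\sup\Pr(x_i(t)\ne0)\to0$ as $q\to0$, where the supremum is over all teams, attacks, robots and frames. It \emph{drifts} if for every $q\in(0,1)$ there is $c>0$ such that, in every team, some attack gives
\[
\Pr(|x_i(t)|\le ct)\le c^{-1}e^{-ct}
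\]
whenever robot $i$ is at least $t$ hops from all leaders.
\end{definition}

The error of a drifting controller thus grows linearly with the depth of the formation, however rare the hijacks are.

\section{Directed Coordination Framework}\label{sec:frame}

In this section we reduce resilience to a finite geometric condition. For $S\subseteq\mc N_0$, let $\one_{S^c}$ be the vector that equals $0$ on $S$ and $1$ elsewhere.

\begin{definition}
A set $S\subseteq\mc N_0$ is an \emph{upper quorum} if, for some $\eta>0$, we have $F\le0$ on all falsifications of $\eta\one_{S^c}$. It is a \emph{lower quorum} if, for some $\eta>0$, we have $F\ge0$ on all falsifications of $-\eta\one_{S^c}$. Let $\mc K^+$ be the intersection of the convex hulls of all upper quorums, or $\mathbb{R}^2$ if there are none. Define $\mc K^-$ likewise from the lower quorums.
\end{definition}

A quorum is a group of well-placed robots that can hold a robot in place against the attacker and against small errors of the others. By monotonicity, $\eta$ may always be decreased. The empty set is never a quorum. Replacing $F(\xi)$ by $-F(-\xi)$ exchanges upper and lower quorums, so we argue for upper quorums only.

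\subsection{Geometry of Quorums}

\begin{lemma}\label{lem:geo}
If $\mc K^+=\emptyset$, there are upper quorums $S_1,S_2,S_3$ whose convex hulls have no common point, with $0\notin\conv S_1$. There are affine functions $\phi_l:\mathbb{R}^2\to\mathbb{R}$ with $\phi_1+\phi_2+\phi_3\equiv0$ and $\phi_l\ge1$ on $S_l$. Finally, there is $\eta>0$ such that for every $l$, every $\xi$ and every falsification $\hat\xi$,
\begin{equation}\label{eq:alt}
\max_{n\in S_l}\xi_n\ge F(\hat\xi)\quad\text{or}\quad\max_{n\in\mc N_0}\xi_n\ge F(\hat\xi)+\eta .
\end{equation}
\end{lemma}

\begin{proof}
Helly's theorem gives the three quorums, with repetitions allowed. One of their hulls misses the origin, and we number it first. The compact convex set $\prod_l\conv S_l$ misses the diagonal of $(\mathbb{R}^2)^3$. Strict separation and scaling give linear forms $\ell_l$ with $\sum_l\ell_l=0$ and $\sum_l\min_{S_l}\ell_l=3$. Put $\phi_l=\ell_l-\min_{S_l}\ell_l+1$.

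Choose $\eta$ valid for all three quorums. If \eqref{eq:alt} fails, then $\xi\le c\one+\eta\one_{S_l^c}$ for some $c<F(\hat\xi)$. Hence $\hat\xi-c\one$ lies below a falsification of $\eta\one_{S_l^c}$, which gives $F(\hat\xi)\le c$, a contradiction.
\end{proof}

When the hulls do share a point $o$, the following polygon is the shape of a patch that cannot be repaired. Obstacles of this kind also go back to Toom \cite{toom80}.

\begin{lemma}\label{lem:zono}
Let $o\in\mathbb{R}^2$, let $Z=\sum_{n\in\mc N_0}[0,1](n-o)$, and let $W$ be a union of translates of $Z$. For every $w\in W$, the set $S=\{n\in\mc N_0: w+n-o\notin W\}$ satisfies $o\notin\conv S$.
\end{lemma}

\begin{proof}
It suffices to treat $W=Z$. Write $w=\sum_n\tau_n(n-o)$ with $\tau_n\in[0,1]$. Suppose that $o=\sum_{n\in S}\alpha_nn$ is a convex combination. Subtracting a multiple of $\alpha$ from $\tau$ does not change $w$. The largest multiple that keeps $\tau\ge0$ makes $\tau_n=0$ for some $n\in S$. Then $w+n-o\in Z$, a contradiction.
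\end{proof}

\subsection{Contour Estimate}

The next lemma is the combinatorial core of Toom's argument \cite{toom80,gacs,sst}. We prove the form that we need. Consider a finite acyclic digraph in which each vertex $v$ either is a \emph{sink}, with no outgoing arcs, or has arcs to three \emph{parents} $\pi_1(v),\pi_2(v),\pi_3(v)$, not necessarily distinct. The \emph{$l$-path} from a vertex follows $\pi_l$ until it reaches a sink. A \emph{fork} is a triple whose entries are all parents of one vertex.

\begin{lemma}\label{lem:toom}
Suppose that the digraph is weakly connected. For every triple $(v_1,v_2,v_3)$ of vertices there is a list of forks with the following property. For each $l$, the $l$-paths from $v_l$ and from the $l$-th entries of the forks are pairwise disjoint, and the set of sinks at which they end does not depend on $l$.
\end{lemma}

\begin{proof}
We use induction on the number of vertices. A single vertex needs no forks. Otherwise take a vertex $v$ with no incoming arc. By connectedness it is not a sink. Replace each $v_l$ that equals $v$ by $\pi_l(v)$, and delete $v$.

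Let $X_0,\dots,X_{r-1}$ be the weak components that contain an entry of the new triple, say $v_l\in X_{j(l)}$. Each $X_j$ contains a parent $a_j$ of $v$. Take the forks $(a_{j(l)+s})_{l=1,2,3}$ for $s=1,\dots,r-1$, with indices modulo $r$. Now every $X_j$ contains exactly one starting point for each $l$. Apply the induction hypothesis in every $X_j$, and restore $v$ at the start of the paths from which it was removed.
\end{proof}

\begin{lemma}\label{lem:peierls}
Let $\phi_1,\phi_2,\phi_3$ be affine with sum zero, and let $G>0$. Let $X$ be a random set of pairs $(i,t)$, $t\ge1$, and let $g:X\to[0,\infty)$ be a random function. Suppose that every $v=(i,t)\in X$ satisfies the following.
\begin{itemize}
\item[a)] If $v$ is not hijacked, then for each $l$ there is $n\in\mc N_0$ such that $v'=(i+n,t-1)\in X$ and $\phi_l(n)+g(v')-g(v)\ge\frac12$.
\item[b)] If $v$ is hijacked and $g(v)>G$, then $v'=(i,t-1)\in X$ and $g(v')\ge g(v)-G$.
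\end{itemize}
Then there are $c,C,q_0>0$, depending only on $\mc N$, $\phi$ and $G$, such that for all pairs $v_0$, all $r\ge0$ and all $q\le q_0$,
\[
\Pr\big(v_0\in X,\ g(v_0)\ge r\big)\le Cq^{\max\{1,cr\}}.
\]
\end{lemma}

\begin{proof}
Declare the hijacked pairs of $X$ with $g\le G$ to be sinks. For every other $v\in X$, let $\pi_l(v)$ be the pair $v'$ given by a) or b). If $v_0\in X$, the pairs reachable from $v_0$ form a finite, weakly connected acyclic digraph. Apply Lemma~\ref{lem:toom} to $(v_0,v_0,v_0)$.

Join two pairs if they are consecutive on one of the paths or belong to one of the forks. Keep only the component $Y$ of $v_0$. The remaining $l$-paths still end in a common nonempty set $\Sigma$ of sinks, so $|\Sigma|-1$ forks remain. Let $H\ge|\Sigma|$ be the number of hijacked pairs in $Y$.

Put $P=\max_{l,\,n\in\mc N_0}|\phi_l(n)|$ and $L_l(i,t)=\phi_l(i)-t\phi_l(0)$. Then $\sum_lL_l\equiv0$, and a step from $(i,t)$ to $(i+n,t-1)$ increases $L_l$ by $\phi_l(n)$. In particular $\sum_lL_l(a_l)\ge-3P$ for every fork $(a_1,a_2,a_3)$.

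Let $I$ be the total increase of $L_l+g$ along the $l$-paths, summed over $l$. Evaluating it at the endpoints and using $g\ge0$ gives
\[
I\le3(G+P)H-3g(v_0).
\]
Each non-hijacked pair of $Y$ is left by at least one path, and each such step gains at least $\frac12$. Each hijacked pair is left by at most three paths, and each such step loses at most $G+P$. Hence
\[
I\ge\tfrac12(|Y|-H)-3(G+P)H .
\]
With $K=1+12(G+P)$, these bounds give $H\ge(|Y|+g(v_0))/K$. Also $H\ge1$.

The set $Y$ contains $v_0$ and is connected in a fixed graph of bounded degree. So there are at most $\Delta^m$ ways to choose $Y$ of size $m$ together with a subset of it, where $\Delta$ depends only on $\mc N$. By Assumption~\ref{as:att}, the probability in question is at most
\[
\sum_{m\ge1}\Delta^mq^{\max\{1,\frac{m+r}{K}\}}\le q^{\max\{1,\frac rK\}}\sum_{m\ge1}\Delta^mq^{\max\{0,\frac mK-1\}}.
\]
The last sum is bounded for $q\le(2\Delta)^{-K}$.
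\end{proof}

\subsection{Stability Analysis}

\begin{theorem}\label{th:crit}
Consider \eqref{eq:dyn} under Assumptions~\ref{as:F} and~\ref{as:att}.
\begin{itemize}
\item[i)] If $\mc K^+=\mc K^-=\emptyset$, then $F$ is resilient. More precisely, there are $c,C,q_0>0$, independent of the team, such that for all $q\le q_0$, $r\ge0$, $i$ and $t$,
\begin{equation}\label{eq:tail}
\Pr(|x_i(t)|>r)\le Cq^{\max\{1,cr\}}.
\end{equation}
\item[ii)] Otherwise $F$ is not resilient.
\item[iii)] Suppose that there are $o\in\mathbb{R}^2$ and $\eta\in(0,\mu]$ such that, whenever $o\notin\conv S$, some falsification of $\eta\one_{S^c}$ has $F\ge\eta$. Then $F$ drifts. In particular, every selection controller that is not resilient drifts.
\end{itemize}
\end{theorem}

\begin{proof}
i) Take $\phi_l$ and $\eta$ from Lemma~\ref{lem:geo}, let $P$ be as in the previous proof, and put $\Lambda=(P+1)/\eta$. Let $X=\{(i,t):x_i(t)>0\}$ and $g=\Lambda x$. Either alternative in \eqref{eq:alt} gives condition a) of Lemma~\ref{lem:peierls}. A hijacked robot moves by at most $2\mu$, so b) holds with $G=2\mu\Lambda$. This bounds the upper tail, and the lower tail is symmetric.

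For ii) and iii), hijack the pairs independently with probability $q$, and set $d=\mu$ at the hijacked ones. At every pair the attacker chooses a falsification as a function of $\xi$ alone. (By monotonicity it can use integer false values, so the choice is measurable.) If $i$ is at least $t$ hops from all leaders, then $x_i(t)$ has the same law as when every slot holds a follower. We work in that infinite system.

ii) By symmetry, assume that there is a point $o\in\mc K^+$. The attacker uses a falsification with $F>0$ when one exists, and leaves $\xi$ unchanged otherwise. Then $x\ge0$ always. Let $W=i+to+Z$ and $W_s=\{j\in\mathbb{Z}^2:j+so\in W\}$. We have $i\in W_t$, and $|W_s|\le K$ for a constant $K$.

Suppose that $x(s-1)>0$ on $W_{s-1}$, and let $j\in W_s$. By Lemma~\ref{lem:zono}, the hull of $S=\{n:x_{j+n}(s-1)=0\}$ misses $o$, so $S$ is not an upper quorum. Since $\xi\ge\eta\one_{S^c}$ for some $\eta>0$, the attacker achieves $x_j(s)>0$. Thus $x_i(t)>0$ as soon as all of $W_s$ is hijacked at frame $s$, for some $1\le s\le t$. Hence $\Pr(x_i(t)=0)\le(1-q^K)^t$.

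iii) The attacker now maximizes $\lfloor F/\eta\rfloor$. For $z\in\mathbb{Z}^2$ let $W^z=z+[0,1]^2+Z$ and $W^z_s=\{j:j+so\in W^z\}$. Again $|W_s^z|\le K$ for a constant $K$. The cells $W^z$ cover the plane. Choose a finite set $\mc B\ni0$ such that, for all $n\in\mc N_0$, the set $W^z+n-o$ is covered by the cells $W^{z'}$ with $z'\in z+\mc B$. Let $E(z,s)$ be the event that all of $W^z_s$ is hijacked at frame $s$.

Define integer levels, starting from $m_z(0)=0$. Put $m_z(s)=m_z(s-1)+1$ if $E(z,s)$ occurs and $m_{z'}(s-1)\ge m_z(s-1)$ for all $z'\in z+\mc B$. Otherwise leave the level unchanged. Then $m_{z'}\ge m_z-1$ always holds for $z'\in z+\mc B$. We claim that
\begin{equation}\label{eq:level}
x_j(s)\ge\eta\,m_z(s)\quad\text{for all } j\in W^z_s .
\end{equation}
Assume this at frame $s-1$. Let $m=m_z(s-1)$ and $S=\{n:j+n\notin W^z_{s-1}\}$. Then $\xi\ge\eta(m-1)\one+\eta\one_{S^c}$, and $o\notin\conv S$ by Lemma~\ref{lem:zono}. So the attacker achieves $F\ge\eta m$. On $E(z,s)$ the hijack adds $\mu\ge\eta$, which proves \eqref{eq:level}.

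Now trace a path backward from $z_t=z$. If $E(z_s,s)$ fails, put $z_{s-1}=z_s$, which keeps the level. If it occurs, the definition of the levels provides $z_{s-1}\in z_s+\mc B$ with $m_{z_{s-1}}(s-1)<m_{z_s}(s)$. So at most $m_z(t)$ of these events occur along the path, and the path moves only when one does. For a fixed path the events are independent. Therefore
\[
\Pr(m_z(t)\le\gamma t)\le\sum_{m\le\gamma t}\binom tm|\mc B|^m(1-q^K)^{t-m}.
\]
This decays exponentially in $t$ for small $\gamma>0$. By \eqref{eq:level}, $F$ drifts.

Finally, let $F$ be a selection controller that is not resilient. By i) and symmetry we may take $o\in\mc K^+$. If $o\notin\conv S$, some falsification of $\mu\one_{S^c}$ has $F>0$. Raise its false values to at least $\mu$. All entries are then $0$ or at least $\mu$, so $F\ge\mu$. The hypothesis of iii) thus holds with $\eta=\mu$.
\end{proof}

Integrating \eqref{eq:tail} gives $\mathbb{E}\,x_i(t)^2=O(q)$. This is a finite mean-square gain from the hijack rate to the error, independent of team size and of the magnitude of the false readings.

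\section{Distributed Adaptive FOV Control}\label{sec:adapt}

We now turn to potentials and gains. Let $V:\mathbb{R}\to\mathbb{R}$ be even, convex and nonconstant, and let $k_n\ge0$, $n\in\mc N$, be gains. The robot holds its readings for one frame and descends its weighted potential:
\begin{equation}\label{eq:flow}
\begin{gathered}
\dot v\in\sum_{n\in\mc N}k_n\,\partial V(\xi_n-v),\qquad v(0)=\xi_0,\\
F(\xi)=\clip(v(1)).
\end{gathered}
\end{equation}
This subgradient flow has a unique solution \cite{brezis}. It is a sampled, speed-limited form of the weighted gradient law of \cite{mukherjee}. The gains are \emph{adaptive} if they depend on the current readings. Every selection controller is of this kind: take $V=|\cdot|$ and place the gain $\mu$ on the selected neighbor alone, or on none if the robot selects itself.

\subsection{Optimal Adaptive Gains}

We first determine all neighborhoods on which resilience is possible. The overlap condition below is that of Byzantine masking quorums \cite{malkhi}, except that a robot cannot be deceived about its own entry.

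\begin{theorem}\label{th:exist}
A resilient controller exists for $(\mc N,f)$ if and only if there are two triples $(S_1,S_2,S_3)$ and $(S'_1,S'_2,S'_3)$ of subsets of $\mc N_0$ such that
\begin{itemize}
\item[a)] in each triple, the convex hulls have no common point;
\item[b)] every $S_l\cap S'_m$ contains $0$ or has at least $2f+1$ elements.
\end{itemize}
In that case there is a resilient selection controller.
\end{theorem}

\begin{proof}
Let $F$ be resilient. Theorem~\ref{th:crit} and Lemma~\ref{lem:geo} give upper quorums $S_l$ and lower quorums $S'_m$ satisfying a). Choose $\eta$ valid for all six. If b) fails, then some $S_l\cap S'_m$ equals $\mc C\cup\mc C'$, where $\mc C,\mc C'\subseteq\mc N$ have at most $f$ elements each. Let $\zeta$ equal $0$ on $S_l\setminus\mc C$ and $\eta$ elsewhere. It is a falsification of $\eta\one_{S_l^c}$, so $F(\zeta)\le0$. But $\zeta-\eta\one$ vanishes on $S'_m\setminus\mc C'$, so it lies above a falsification of $-\eta\one_{(S'_m)^c}$. This gives $F(\zeta)\ge\eta$, a contradiction.

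Conversely, suppose that the triples exist. Let $h_l(\xi)$ be the $(f+1)$-th largest entry of $\xi$ on $S_l\setminus\{0\}$, or $-\infty$ if there is none. If $0\in S_l$, replace $h_l$ by $\max\{h_l,\xi_0\}$. By b), each $h_l$ is finite. Thus $F=\clip(\min_lh_l)$ is a selection controller.

If $\xi$ vanishes on $S_l$, then $h_l\le0$ after any falsification. If $\xi$ vanishes on $S'_m$, then b) gives $h_l\ge0$ for all $l$ after any falsification. Hence the $S_l$ are upper quorums and the $S'_m$ are lower quorums, with $\eta=\mu$. Theorem~\ref{th:crit} applies.
\end{proof}

For a forward neighborhood there is a simpler law. Let $\mc L$ be the $2f+1$ neighbors with the leftmost bearings and $\mc R$ the $2f+1$ with the rightmost bearings, and set
\begin{equation}\label{eq:law}
F(\xi)=\clip\Big(\med\Big\{\xi_0,\ \med_{n\in\mc L}\xi_n,\ \med_{n\in\mc R}\xi_n\Big\}\Big).
\end{equation}
This is \eqref{eq:flow} with $V=|\cdot|$, where the gain $\mu/2$ is given to the neighbor with the median reading on each side and all other gains are zero. The robot moves only when the two sides of its FOV pull the same way. For $f=0$ and two-valued states, it is Toom's north-east-center rule \cite{toom80}. Our main result is that no controller tolerates $f$ false readings with fewer neighbors, whatever the FOV.

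\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:F} and~\ref{as:att}, the following hold.
\begin{itemize}
\item[i)] If $N<4f+2$, no controller is resilient.
\item[ii)] If $N\ge4f+2$, and $\mc N$ is forward with distinct bearings, then \eqref{eq:law} is resilient and satisfies \eqref{eq:tail}.
\item[iii)] If $\mc N$ is omnidirectional and $N<6f+3$, no controller is resilient.
\end{itemize}
In cases i) and iii), every selection controller drifts.
\end{theorem}

\begin{proof}
Suppose that a resilient controller exists, and take the triples of Theorem~\ref{th:exist}. Number them so that the hulls of $S_1$ and $S'_1$ miss the origin. The conditions are symmetric in the two triples, so we may assume $|S'_1|\le|S_1|$. Since $0\notin S_1'$, we have $|S'_1\cap S_l|\ge2f+1$ for every $l$. No element lies in all three sets $S_l$, so $S'_1\cap S_2\cap S_3\subseteq\mc N\setminus S_1$. Therefore
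\begin{align*}
2(2f+1)&\le|S'_1\cap S_2|+|S'_1\cap S_3|\\
&\le|S'_1|+|S'_1\cap S_2\cap S_3|\\
&\le|S'_1|+N-|S_1|\le N,
\end{align*}
which proves i).

If $\mc N=-\mc N$, then $|S'_1|\le N/2$, because $S'_1$ contains no pair $\pm n$. Each of its elements lies in at most two of the $S_l$. Hence $3(2f+1)\le2|S'_1|\le N$, which proves iii). The statement on drift follows from Theorem~\ref{th:crit}.

For ii), falsification cannot change the median of $2f+1$ equal entries. So $\mc L\cup\mc R$, $\mc L\cup\{0\}$ and $\mc R\cup\{0\}$ are both upper and lower quorums of \eqref{eq:law}, with $\eta=\mu$. The sets $\mc L$ and $\mc R$ span disjoint intervals of bearings, so the hulls of the last two quorums meet only at the origin. The hull of the first misses the origin because $\mc N$ is forward. Thus $\mc K^+=\mc K^-=\emptyset$.
\end{proof}

\begin{remark}
The comparison in Theorem~\ref{th:main} is at equal $N$. An omnidirectional robot that sees $8f+4$ neighbors at distinct bearings can ignore the rear half and run \eqref{eq:law}.
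\end{remark}

\subsection{Limits of Fixed Gains}

In this subsection the gains are fixed and not all zero, and $1\le f\le N$. Then \eqref{eq:flow} satisfies Assumption~\ref{as:F}. To check monotonicity, let $\xi\le\xi'$ and let $v,v'$ be the two solutions. Whenever $v>v'$, we have $\xi_n-v<\xi'_n-v'$ for all $n$, and hence $\dot v\le\dot v'$. So $v\le v'$ throughout.

The potential will enter only through its two extreme slopes,
\[
a=V'(0^+),\qquad b=\lim_{y\to\infty}V'(y^+)\in(0,\infty].
\]
Write $k(S)=\sum_{n\in S\cap\mc N}k_n$ and, with $\infty\cdot0=0$, define
\[
\Gamma(S)=\min_{\mc C}\big[a\,k(S\setminus\mc C)-a\,k(\mc N\setminus(S\cup\mc C))-b\,k(\mc C)\big],
\]
where $\mc C\subseteq\mc N$ ranges over sets of at most $f$ elements. This is the worst-case restoring force on a slightly displaced robot when the neighbors in $S$ are in place.

\begin{lemma}\label{lem:force}
If $\Gamma(S)>0$, then $S$ is an upper and a lower quorum. If $\Gamma(S)<0$, then for all small $\eta>0$ some falsification of $\eta\one_{S^c}$ has $F\ge\eta$, so $S$ is not an upper quorum.
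\end{lemma}

\begin{proof}
Falsify $\eta\one_{S^c}$ on $\mc C$, and put $a_\eta=V'(\eta^+)$, which tends to $a$ as $\eta\to0$. While $v>0$, the subgradients in \eqref{eq:flow} are at most $-a$ on $S\setminus\mc C$, at most $b$ on $\mc C$, and at most $a_\eta$ elsewhere. If $\Gamma(S)>0$ and $\eta$ is small, this gives $\dot v\le-\Gamma(S)/2$. Since $v(0)\le\eta$, we obtain $F\le0$ once $\eta\le\min\{\mu,\Gamma(S)/2\}$. The lower case follows because $V$ is even.

Now let $\Gamma(S)<0$. Take a minimizing $\mc C$ and a large false value $y$. While $v<\eta\le1$, the subgradients are at least $-a_\eta$ on $S\setminus\mc C$, at least $V'((y-1)^+)$ on $\mc C$, and at least $a$ elsewhere. So for large $y$ there is $\gamma>0$ such that $\dot v\ge\gamma$ for all small $\eta$. Since $v(0)\ge0$, we obtain $F\ge\eta$ once $\eta\le\min\{\mu,\gamma\}$.
\end{proof}

Let $\delta$ be the largest Tukey depth \cite{tukey} of a point with respect to the neighbors,
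\[
\delta=\max_{o\in\mathbb{R}^2}\ \min_{\mc H\ni o}\frac{|\mc H\cap\mc N|}{N},
\]
where $\mc H$ ranges over closed half-planes. Depth has been used in resilient consensus to aggregate the received states \cite{abbas}. Here it measures the asymmetry of the FOV itself.

\begin{theorem}\label{th:fixed}
Consider \eqref{eq:flow} with fixed gains, not all zero, and $1\le f\le N$.
\begin{itemize}
\item[i)] If the controller is resilient, then $N\ge6f$.
\item[ii)] If the gains are reciprocal, meaning that $\mc N=-\mc N$ and $k_{-n}=k_n$, then it drifts.
\item[iii)] If all gains are equal, then it is resilient for $f<f^*$ and drifts for $f>f^*$, where
\begin{equation}\label{eq:fstar}
f^*=\frac{a}{a+b}\,(1-2\delta)\,N .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
i) Every upper quorum $S$ has $\Gamma(S)\ge0$. This forces $a>0$. Since $b\ge a$, it also gives $k(S\setminus\mc C)\ge k(\mc N)/2$ whenever $|\mc C|\le f$. The inequality is strict for $|\mc C|<f$, because one more neighbor of positive gain can then be removed.

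Suppose that two upper quorums $S,S'$ share fewer than $2f$ neighbors. Split these into $\mc C$ and $\mc C'$ with $|\mc C|\le f$ and $|\mc C'|<f$. Then $S\setminus\mc C$ and $S'\setminus\mc C'$ share no neighbor, yet their gains add up to more than $k(\mc N)$, which is impossible. So the three quorums of Lemma~\ref{lem:geo} have pairwise overlaps of at least $2f$ neighbors. These three overlaps are disjoint, and hence $N\ge6f$.

For the remaining parts, rewrite the bracket defining $\Gamma$ as
\begin{equation}\label{eq:bracket}
\begin{split}
a\big(2k(S)-k(\mc N)\big)&-(a+b)\,k(\mc C\cap S)\\
&-(b-a)\,k(\mc C\setminus S).
\end{split}
\end{equation}

ii) If $0\notin\conv S$, then $S$ contains no pair $\pm n$, so $2k(S)\le k(\mc N)$. Take $\mc C=\{n\}$ with $k_n>0$, choosing $n\in S$ if $k(S)>0$. Then \eqref{eq:bracket} is at most $-bk_n<0$. By Lemma~\ref{lem:force}, Theorem~\ref{th:crit}~iii) applies with $o=0$.

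iii) Let $k$ be the common gain and $s=|S\cap\mc N|$. By \eqref{eq:bracket},
\[
\Gamma(S)\ge k\,[a(2s-N)-(a+b)f],
\]
with equality if $s\ge f$. If $s<f$, choosing $\mc C\supseteq S\cap\mc N$ of size $f$ shows that $\Gamma(S)<0$.

Let $f<f^*$. Every point $o$ lies in a closed half-plane $\mc H$ with at most $\delta N$ neighbors. The set $S=\mc N\setminus\mc H$ has $s\ge(1-\delta)N$, so $\Gamma(S)>0$, and its hull misses $o$. Thus $\mc K^+=\mc K^-=\emptyset$.

Let $f>f^*$, and let $o$ attain $\delta$. If $o\notin\conv S$, some closed half-plane contains $o$ and misses $S$. Hence $s\le(1-\delta)N$ and $\Gamma(S)<0$. Again Theorem~\ref{th:crit}~iii) applies.
\end{proof}

The first factor in \eqref{eq:fstar} vanishes for smooth potentials and for potentials of unbounded slope. It is at most $1/2$, with equality exactly when $V(y)=V(0)+a|y|$. The second factor depends on the FOV alone, so we can ask for the best shape.

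\begin{corollary}\label{cor:tri}
Let $N\to\infty$ so that the rescaled neighbors become uniformly distributed on a convex body $\mc T$. With equal gains, $f^*/N$ converges to a limit of at most $1/18$. The limit equals $1/18$ if and only if $\mc T$ is a triangle and $a=b$. It equals $0$ if $\mc T$ has a center of symmetry.
\end{corollary}

\begin{proof}
The fraction of neighbors in a half-plane converges to its fraction of the area, uniformly over half-planes \cite{rao}. So $\delta$ tends to the largest depth $\delta(\mc T)$ with respect to area. By Winternitz's theorem \cite{yaglom}, every line through the centroid of a planar convex body leaves at least $4/9$ of the area on each side, and equality occurs only for triangles. By compactness of the set of directions, $\delta(\mc T)>4/9$ unless $\mc T$ is a triangle.

For a triangle, every point has a barycentric coordinate of at least $1/3$, and the half-plane where this holds contains $4/9$ of the area. Thus $\delta(\mc T)=4/9$. A centrally symmetric body has $\delta(\mc T)=1/2$. Substituting in \eqref{eq:fstar} completes the proof.
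\end{proof}

\begin{remark}
Discarding extreme readings and averaging the rest with one's own position is the basic device of resilient consensus. It fails here for every FOV. Indeed, such a trimmed mean has a constant $\lambda\in(0,1]$ for which raising $\xi_0$ by $s$ raises $F$ by at least $\lambda s$. Cut time into blocks of $T$ frames, where $(1-q)^T\le q$. In one execution, hijack independently and push by $+\mu$. In a second, push by $-\mu$ at the end of each block those robots that the first execution missed during that block. Both attacks are admissible and use no false readings. At least $t$ hops from the leaders, the two executions differ by at least $\lambda^T\mu\lfloor t/T\rfloor$. In one of them the error is therefore of order $t$ with probability at least $1/2$.
\end{remark}

\section{Resilient Topology Maintenance}\label{sec:res}

As in \cite{mukherjee}, every robot may also suffer bounded faults at all times. We therefore add an adversarial term $e_i(t)$, $|e_i(t)|\le\varepsilon$, to \eqref{eq:dyn}. Assumption~\ref{as:F} makes $F$ nonexpansive in the maximum norm, so this term covers small errors in all readings as well as small actuator faults. Robots are no longer exactly in place, and a robot's own position is no longer a reliable member of a quorum. Nevertheless, the tolerable hijack rate does not depend on $\varepsilon$ or on the team.

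For forward $\mc N$ the sensing graph is acyclic. Let $D_i$ be the length of the longest sensing path from $i$ through followers to a leader, with $D_i=0$ for leaders.

\begin{theorem}\label{th:dense}
Let $\mc N$ be forward and let $F$ be resilient. There are $B,c,C,q_0,\varepsilon_0>0$, independent of the team, such that for all $q\le q_0$, $0\le\varepsilon\le\varepsilon_0$, $r\ge0$, $i$ and $t$,
\[
\Pr\big(|x_i(t)|>B\varepsilon D_i+r\big)\le Cq^{\max\{1,cr\}}.
\]
\end{theorem}

\begin{proof}
The case $\varepsilon=0$ is Theorem~\ref{th:crit}. For $\varepsilon>0$, take $S_l$, $\phi_l$ and $\eta$ from Lemma~\ref{lem:geo}, and let $P$ be as before. Put $A=P+1$, $B=4A+1$, $\Lambda=2A/\eta$ and $\varepsilon_0=\min\{\mu,1/(4\Lambda)\}$. Define
\[
h=x_i(t)-B\varepsilon D_i,\qquad g=\Lambda h+\min\{A,\,h/(4\varepsilon)\},
\]
and let $X=\{h>0\}$. We check the conditions of Lemma~\ref{lem:peierls}.

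Let $(i,t)\in X$ be non-hijacked, and write $h'$ for the value of $h$ at $(i+n,t-1)$. We have $F(\hat\xi)\ge x_i(t)-\varepsilon$, and $D_{i+n}\le D_i-1$ for $n\ne0$. If the second alternative of \eqref{eq:alt} holds, some $n$ has $h'\ge h+\eta/2$. The gain in a) is then at least $-P+A=1$ for every $l$. Otherwise the first alternative holds for all three quorums, and there are two cases.

If $h>\varepsilon$, use $S_l$. Some $n\in S_l$ has $h'\ge h-\varepsilon>0$, and the gain is at least $1-\Lambda\varepsilon-\frac14\ge\frac12$.

If $h\le\varepsilon$, use $S_1$ for every $l$. Since $0\notin S_1$, some $n\ne0$ has $h'\ge h+4A\varepsilon$. The second term of $g$ rises from at most $\frac14$ to $A$, so the gain is at least $-P+A-\frac14\ge\frac12$.

A hijacked robot moves by at most $3\mu$, so b) holds with $G=3\mu\Lambda+A$. None of $\phi_l$, $G$ and $\Lambda$ depends on $\varepsilon$, and $g\ge\Lambda h$ on $X$. This gives the upper tail, and the lower tail is symmetric.
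\end{proof}

Some growth with the distance from the leaders is unavoidable. Small actuator faults can slowly displace each robot by $\varepsilon$ times its undirected hop distance from the leaders, and reading errors of size $\varepsilon$ hide this completely.

\begin{corollary}\label{cor:links}
In the setting of Theorem~\ref{th:dense}, suppose that $\mc T$ contains the axis-parallel square of half-side $2(B\varepsilon\max_iD_i+r)$ around each nominal neighbor position. Then no link is lost in frames $1,\dots,T$ with probability at least $1-2C|\mc V|Tq^{cr}$.
\end{corollary}

\begin{proof}
The model describes the team until a link is first lost. A loss requires some coordinate of some robot to exceed $B\varepsilon\max_iD_i+r$ in absolute value. Take a union bound over coordinates, followers and frames.
\end{proof}

For $\varepsilon=0$, a margin of order $\log(|\mc V|T)$ thus preserves the whole sensing graph with high probability.

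\begin{remark}
These graphs lie outside the stability condition of \cite{santilli,mukherjee}. With $\mc B$ and $\mc B_+$ now denoting the incidence and outgoing incidence matrices, that condition asks $\mc B^T\mc B_++\mc B_+^T\mc B$ to be positive semidefinite. Let $y$ be the difference of the indicator vectors of two edges $(i,j)$ and $(i,j')$. Then $\mc B_+y=0$, so semidefiniteness forces $\mc B_+^T\mc By=0$. This means that neither $j$ nor $j'$ sees any robot. The condition therefore rules out redundant sensing of followers, which Theorem~\ref{th:main} shows to be necessary.
\end{remark}

\section{Examples}\label{sec:ex}

Let $f=1$. Robots that see the eight slots surrounding them admit no resilient controller, since $8<6f+3$. Robots that see only the six slots $(\pm1,m)$, $m=1,2,3$, ahead of them are resilient under \eqref{eq:law}. No choice of five neighbors suffices.

Let $f=2$, and take the ten slots $(\pm1,m)$, $m=1,\dots,5$. The adaptive law \eqref{eq:law} is resilient. Since $10<6f$, no even convex potential is resilient with any fixed gains.

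Finally, consider a dense triangular FOV with its apex at the robot and with distinct bearings. With $V=|\cdot|$ and equal gains, the tolerable fraction of false readings tends to $1/18$. Fixed gains cannot exceed $1/6$, while \eqref{eq:law} approaches the optimal fraction $1/4$. For a disc or a rectangle with equal gains, the fraction tends to zero.

\section{Conclusion}\label{sec:concl}

For lattice formations under memoryless monotone control, we showed that $4f+2$ neighbors are needed to survive $f$ false readings together with rare hijacks, uniformly in team size. A forward FOV with adaptive gains attains this bound. Omnidirectional sensing does not, and for $f\ge2$ neither do even convex potentials with fixed gains.

Our constants, including $q_0$, are not optimized. For a general monotone controller, the impossibility results show only that robots deep in the formation are out of place with high probability. We proved linear growth of the error for selection controllers, for trimmed means, and in the cases stated in Theorem~\ref{th:fixed}. Whether controllers with memory, or without monotonicity, can go below $4f+2$ remains open.

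\end{document}
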